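\documentclass[12pt]{article}
\usepackage[top=0.9in,bottom=1.1in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\MCL}{\mathcal{L}}
\newcommand{\MCO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vfull}{V^{\eps,\delta}}
\newcommand{\Vbar}{\overline V}
\newcommand{\vz}{v^{(0)}}
\newcommand{\voz}{v^{(1,0)}}
\newcommand{\vzo}{v^{(0,1)}}
\newcommand{\pz}{{\pi^{(0)}}}
\newcommand{\aves}{\overline\lambda}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\average}[1]{\left\langle#1\right\rangle}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\tfrac{1}{2}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
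\newtheorem{defi}[theo]{Definition}

\begin{document}

\title{A Duality Approach to the Accuracy of Portfolio Optimization Asymptotics in Multiscale Stochastic Factor Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fouque, Hu and Sircar proved that the first-order expansion of the Merton value function, in a market with a fast factor of timescale $\eps$ and a slow factor of timescale $1/\delta$, has error $\MCO(\eps+\delta)$. They also proved that a zeroth-order strategy is optimal to the same order. Their theorem covers general utilities subject to derivative bounds on the risk tolerance, under boundedness conditions on the model coefficients and on the solutions of certain Poisson equations. We give a short, self-contained proof from a subset of their assumptions. One duality bound replaces their sub- and super-solutions. The zeroth-order strategy misses this bound by the square of a first-order tracking error, and the bound itself is expanded by It\^o's formula.
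\end{abstract}

\section{Introduction}

Continuous-time portfolio optimization began with Merton \cite{Me:69,Me:71}, who found optimal strategies for assets with constant expected returns and volatilities. Once these coefficients depend on factors that cannot be traded, the market is incomplete and explicit solutions are rare, especially for utilities that are not of power type.

We consider a stock whose coefficients depend on a fast mean-reverting factor $Y$, of timescale $\eps$, and a slow factor $Z$, of timescale $1/\delta$, as in \cite{FoPaSiSo:11}. For this model, Fouque, Sircar and Zariphopoulou \cite{FoSiZa:17} formally derived the expansion $\vz+\sqrt\eps\voz+\sqrt\delta\vzo$ of the value function. The performance of the associated zeroth-order strategy $\pz$, and its optimality within restricted families of strategies, were analyzed in \cite{FoHu:17,Hu:18,FoHu:20}.

The accuracy of the expansion for the value function itself, with two factors and general utility, is the main theorem of Fouque, Hu and Sircar \cite{FoHuSi:21}. Theirs is the only earlier proof that we know of. It constructs a sub-solution and a super-solution of the Hamilton--Jacobi--Bellman (HJB) equation. Each adds nine auxiliary functions to the expansion, twelve Poisson equations are used, and the remainders of the nonlinear equation are controlled by long calculations.

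Our contribution is a simpler proof of that theorem, under part of the same regularity and boundedness assumptions. We bound the value function from above by the dual value of the minimal martingale measure \cite{FoSc:91}. The marginal utility along $\pz$ follows a multiple of the density of that measure with a relative error of order $\sqrt{\eps+\delta}$. The duality gap is quadratic in this error, so $\pz$ is optimal up to $\MCO(\eps+\delta)$ before any correction term has been computed. What remains is to expand a single expectation that involves no control. The proof uses three Poisson equations and does not use the HJB equation of the multiscale problem.

The tools come from earlier work. The duality bound is classical \cite{KLSX:91,KrSc:99}, and Haugh, Kogan and Wang \cite{HaKoWa:06} used such bounds to measure the loss of a given strategy. Primal and dual bounds are matched to justify other expansions in \cite{He:02,LaMoZi:18,MoSi:19}, and the Legendre transform is combined with fast mean-reversion asymptotics in \cite{JoSi:02}. The use of the heat equation to represent and estimate the risk tolerance follows K\"allblad and Zariphopoulou \cite{KaZa:17}; see also \cite{FoHu:17}. Applying It\^o's formula to a constant-coefficient solution, evaluated at a forecast of the remaining variance, is the idea of Al\`os's decomposition of option prices \cite{Al:12}. Related martingale expansions appear in \cite{FoHu:20,Fu:26}, and averaging by Poisson equations is standard \cite{FoPaSiSo:11}. Apart from textbook stochastic calculus, everything that we use is proved below.

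Section~\ref{sec:main} describes the problem and states Theorem~\ref{thm:main}. The method is explained in Section~\ref{sec:method}, the terms of the expansion are recalled in Section~\ref{sec:expansion}, and Section~\ref{sec:assump} contains the assumptions and the estimates for constant coefficients. The theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes.

\section{Merton Problem under Multiscale Stochastic Environment}\label{sec:main}

We keep the model and the basic notation of \cite{FoHuSi:21}. On $[0,T]$, the stock and the factors satisfy
\begin{equation}\label{eq:model}
\begin{aligned}
\ud S_s &= \mu(Y_s,Z_s)S_s\ud s+\sigma(Y_s,Z_s)S_s\ud W_s,\\
\ud Y_s &= \frac1\eps b(Y_s)\ud s+\frac1{\sqrt\eps}a(Y_s)\ud W^Y_s,\\
\ud Z_s &= \delta c(Z_s)\ud s+\sqrt\delta g(Z_s)\ud W^Z_s.
\end{aligned}
\end{equation}
The pairs of Brownian motions $(W,W^Y)$, $(W,W^Z)$ and $(W^Y,W^Z)$ have constant correlations $\rho_1$, $\rho_2$ and $\rho_{12}$. We write
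\[
\MCL_y=b\partial_y+\half a^2\partial_{yy},\qquad \MCL_z=c\partial_z+\half g^2\partial_{zz}.
\]
The Sharpe ratio is $\lambda=\mu/\sigma$, and $\lambda_s$, $\sigma_s$ stand for $\lambda(Y_s,Z_s)$, $\sigma(Y_s,Z_s)$. The interest rate is zero, so an investor who holds the amount $\pi_s$ in the stock has wealth
\begin{equation}\label{eq:wealth}
\ud X^\pi_s=\pi_s\sigma_s(\lambda_s\ud s+\ud W_s).
\end{equation}
For a utility function $U$ on $\RR^+=(0,\infty)$, the value function is
\begin{equation}\label{def:V}
\Vfull(t,x,y,z)=\sup_\pi\EE_t[U(X_T^\pi)].
\end{equation}
Here $\EE_t$ is the expectation when $(X^\pi_t,Y_t,Z_t)=(x,y,z)$, and $\pi$ ranges over the admissible Markovian strategies of Definition~\ref{def:admissible}. The functions $\vz$, $\voz$, $\vzo$, the operator $D_1$ and the strategy $\pz$ are defined in Section~\ref{sec:expansion}.

\begin{theo}\label{thm:main}
Let Assumptions~\ref{assump:U} and~\ref{assump:model} hold. Then $\pz$ is admissible, and there is a constant $C$ such that, for all $(t,x,y,z)\in[0,T]\times\RR^+\times\RR^2$ and all $\eps,\delta\in(0,1]$,
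\begin{gather}
\abs{\Vfull-\big(\vz+\sqrt\eps\voz+\sqrt\delta\vzo\big)}(t,x,y,z)\le C(\eps+\delta)\,D_1\vz(t,x,z),\label{eq:main1}\\
0\le\Vfull(t,x,y,z)-\EE_t\big[U(X_T^\pz)\big]\le C(\eps+\delta)\,D_1\vz(t,x,z).\label{eq:main2}
\end{gather}
\end{theo}

At a fixed point $(t,x,y,z)$ both bounds are $\MCO(\eps+\delta)$, which is the statement of \cite[Theorem~2.1]{FoHuSi:21}.

\subsection{Methodology}\label{sec:method}

We write marginal utilities as $e^{-\xi}$, $\xi\in\RR$. In this variable, the inverse marginal utility and the convex conjugate of $U$ are
\begin{equation}\label{def:hf}
h(\xi)=(U')^{-1}(e^{-\xi}),\qquad
f(\xi)=\max_{x>0}\big\{U(x)-e^{-\xi}x\big\}=U(h(\xi))-e^{-\xi}h(\xi).
\end{equation}
Given a number $\xi_t$, define
\begin{equation}\label{def:xi}
\xi_s=\xi_t+\int_t^s\lambda_u\ud W_u+\frac12\int_t^s\lambda_u^2\ud u,\qquad
\Vbar=\EE_t[f(\xi_T)]+xe^{-\xi_t}.
\end{equation}
The expectation is finite, because $\lambda$ is bounded and $f$ grows at most exponentially (Lemma~\ref{lem:h}). By \eqref{eq:wealth} and the product rule,
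\begin{equation}\label{eq:deflated}
\ud\big(e^{-\xi_s}X^\pi_s\big)=e^{-\xi_s}\big(\pi_s\sigma_s-\lambda_sX^\pi_s\big)\ud W_s.
\end{equation}
If $X^\pi$ is positive, then $e^{-\xi}X^\pi$ is a positive local martingale, hence a supermartingale. Since $U(X^\pi_T)\le f(\xi_T)+e^{-\xi_T}X^\pi_T$, we obtain the duality bound
\begin{equation}\label{eq:duality}
\EE_t[U(X_T^\pi)]\le\Vbar.
\end{equation}

We choose $\xi_t=-\log\vz_x(t,x,z)$ and abbreviate
\[
\eta=\sqrt{\eps+\delta},\qquad w=D_1\vz(t,x,z).
\]
Two requirements will be verified in Section~\ref{sec:proof}:
\begin{enumerate}[label=(\textbf{R\arabic*})]
\item\label{r1} $\pz$ is admissible, and $\Vbar-\EE_t[U(X_T^\pz)]\le C\eta^2w$;
\item\label{r2} $\big|\Vbar-(\vz+\sqrt\eps\voz+\sqrt\delta\vzo)(t,x,z)\big|\le C\eta^2w$.
\end{enumerate}
They imply Theorem~\ref{thm:main}, because \eqref{eq:duality} and the admissibility of $\pz$ give
\[
\EE_t[U(X_T^\pz)]\le\Vfull(t,x,y,z)\le\Vbar.
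\]

\subsection{Multiscale asymptotic expansions}\label{sec:expansion}

This section contains only definitions, taken from \cite{FoSiZa:17,FoHuSi:21}. For a constant Sharpe ratio $\lambda$, let $M(t,x;\lambda)$ be the Merton value function, the classical solution of
\begin{equation}\label{eq:Merton}
M_t-\frac12\lambda^2\frac{M_x^2}{M_{xx}}=0,\qquad M(T,x;\lambda)=U(x).
\end{equation}
It is computed in Proposition~\ref{prop:Merton}. Its risk tolerance is $R(t,x;\lambda)=-M_x/M_{xx}$.

For a function of $y$, let $\average{\cdot}$ be its average under the invariant distribution of $Y$. Put
\[
\aves(z)=\sqrt{\average{\lambda^2(\cdot,z)}},\qquad
\widehat\lambda(z)=\average{\lambda(\cdot,z)},\qquad
B(z)=\average{(\lambda a\theta_y)(\cdot,z)},
\]
where $\theta$, $\theta_1$ and $\theta_2$ are functions of $(y,z)$ that solve the Poisson equations
\begin{equation}\label{eq:Poisson}
\MCL_y\theta=\lambda^2-\aves^2,\qquad
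\MCL_y\theta_1=\lambda a\theta_y-B,\qquad
\MCL_y\theta_2=\lambda-\widehat\lambda.
\end{equation}
With $D_1=R(t,x;\aves(z))\partial_x$, the terms of the expansion are
\begin{equation}\label{def:v}
\begin{aligned}
\vz(t,x,z)&=M(t,x;\aves(z)),\\
\voz(t,x,z)&=-\half(T-t)\rho_1B(z)\,D_1^2\vz,\\
\vzo(t,x,z)&=\half(T-t)^2\rho_2\widehat\lambda(z)\aves(z)\aves'(z)g(z)\,D_1^2\vz,
\end{aligned}
\end{equation}
and the zeroth-order strategy is
\begin{equation}\label{def:pz}
\pz(t,x,y,z)=\frac{\lambda(y,z)}{\sigma(y,z)}R(t,x;\aves(z)).
\end{equation}

\subsection{Model assumptions and preliminary estimates}\label{sec:assump}

\begin{assump}\label{assump:U}
The utility $U\in C^7(0,\infty)$ satisfies $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Its risk tolerance $R(x)=-U'(x)/U''(x)$ is increasing, with $R(0)=0$ and $R'(0)<\infty$. For some $K$,
\[
\abs{\partial_x^i\big(R^i\big)(x)}\le K,\qquad x>0,\quad 2\le i\le5.
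\]
\end{assump}

\begin{defi}[Admissibility]\label{def:admissible}
We call a Markovian strategy $\pi$ admissible when $X^\pi$ remains positive and
\[
\EE_t\int_t^T\Big[\big(\pi_s\sigma_s\vz_x(s,X^\pi_s,Z_s)\big)^2+\big(D_1\vz(s,X^\pi_s,Z_s)\big)^2\Big]\ud s<\infty.
\]
\end{defi}

\begin{assump}\label{assump:model}
\leavevmode
\begin{enumerate}
\item The system \eqref{eq:model} has a unique strong solution from every starting point, and $Y$ is ergodic with a unique invariant distribution.
\item The functions $\aves$ and $\theta$ are $C^2$, and $\theta_1$, $\theta_2$ are $C^2$ in $y$. The following are bounded:
\[
a,\ c,\ g,\ g',\quad \lambda,\ \lambda_z,\quad \aves,\ \aves',\ \aves'',\quad
\theta,\ \theta_y,\ \theta_z,\ \theta_{yz},\ \theta_{zz},\quad \theta_i,\ \partial_y\theta_i\ \ (i=1,2).
\]
\end{enumerate}
\end{assump}

These conditions are contained in \cite[Assumptions~2.3 and~2.5]{FoHuSi:21}. There, $U$ is $C^9$, the bound on $R$ holds for $2\le i\le7$, and further conditions are placed on the asymptotic elasticity, on the growth of $(U')^{-1}$, on $\inf\aves$ and on nine more Poisson equations. That paper assumes bounded derivatives without naming their order. The second derivatives listed above are among those its proof uses, when it applies the generator of $(Y,Z)$ to $\vz$ and to $\theta D_1\vz$.

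Adding a constant to $\theta$ changes neither \eqref{eq:Poisson} nor \eqref{def:v}, so we assume that $\theta<0$. From now on, $C$ and the constants in $\MCO(\cdot)$ depend only on $T$, $K$ and the bounds in Assumption~\ref{assump:model}.

\begin{lem}\label{lem:h}
We have $f'=e^{-\xi}h$, $0<h'\le Ch$, and $|h^{(k)}|\le Ch'$ for $1\le k\le6$. In particular, $f$, $h$ and their first six derivatives grow at most exponentially in $|\xi|$.
\end{lem}

\begin{proof}
Differentiating \eqref{def:hf} gives $f'=e^{-\xi}h$ and $h'=R(h)$. The function $\phi=R^2$ satisfies $\phi(0)=\phi'(0+)=0$, $\phi'\ge0$ and $|\phi''|\le K$. Integrating $2\phi'\phi''\le2K\phi'$ gives $(\phi')^2\le2K\phi$, that is, $(R')^2\le K/2$. Hence $R(x)\le Cx$ and $h'\le Ch$.

Let $r_j=R^{j-1}R^{(j)}$, so that $r_0=1$ and $r_1=R'$. If $k_1+\dots+k_i=i$, then $R^{(k_1)}\cdots R^{(k_i)}=r_{k_1}\cdots r_{k_i}$. By Leibniz's rule, $\partial_x^i(R^i)$ is therefore $ir_i$ plus a polynomial in $r_1,\dots,r_{i-1}$. By induction, $r_1,\dots,r_5$ are bounded. Finally,
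\[
h''=r_1(h)h',\qquad \frac{\mathrm d}{\mathrm d\xi}r_j(h)=\big((j-1)r_1r_j+r_{j+1}\big)(h),
\]
so $h^{(k)}/h'$ is a polynomial in $r_1(h),\dots,r_{k-1}(h)$.
\end{proof}

Let $\mathcal N$ be a standard normal variable. For $\tau\ge0$ and $\xi\in\RR$, define
\[
F(\tau,\xi)=\EE f\big(\xi+\tfrac\tau2+\sqrt\tau\mathcal N\big),\qquad
H(\tau,\xi)=\EE h\big(\xi-\tfrac\tau2+\sqrt\tau\mathcal N\big),\qquad
G=e^{-\xi}H_\xi.
\]
These functions are smooth for $\tau>0$. Since $h$ increases from $0$ to $\infty$, so does $H(\tau,\cdot)$. We denote its inverse by $J(\tau,\cdot):\RR^+\to\RR$.

\begin{prop}\label{prop:Merton}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item We have
\begin{equation}\label{eq:heat}
F_\xi=e^{-\xi}H,\qquad H_\tau=\half(H_{\xi\xi}-H_\xi),\qquad F_\tau=\half(F_{\xi\xi}+F_\xi)=\half G.
\end{equation}
\item We have $0<H_\xi\le CH$ and
\begin{equation}\label{eq:ratios}
|\partial_\tau^j\partial_\xi^kH|\le CH_\xi\quad(1\le2j+k\le6),\qquad
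|\partial_\tau^j\partial_\xi^kG|\le CG\quad(2j+k\le5).
\end{equation}
Hence $\log H_\xi$ and $\log G$ are Lipschitz in $(\tau,\xi)$, and $|J_\tau|=|H_\tau|/H_\xi\le C$.
\item If $\tau=(T-t)\aves^2(z)$ and $\xi=J(\tau,x)$, then
\begin{equation}\label{eq:dictionary}
\vz=F+xe^{-\xi},\quad \vz_x=e^{-\xi},\quad R(t,x;\aves(z))=H_\xi,\quad D_1\vz=G,\quad D_1^2\vz=G_\xi.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Lemma~\ref{lem:h} allows differentiation under the expectations. The first identity in (i) follows from $f'=e^{-\xi}h$, because the weight $e^{-\tau/2-\sqrt\tau\mathcal N}$ shifts the mean of $\mathcal N$ to $-\sqrt\tau$. The formulas for $H_\tau$ and $F_\tau$ are the heat equations with drifts $-\half$ and $\half$, and the first identity gives $F_{\xi\xi}+F_\xi=G$.

For (ii), take expectations in the inequalities of Lemma~\ref{lem:h}. This proves the bounds on $H$ for $j=0$, and \eqref{eq:heat} converts each $\tau$-derivative into at most two $\xi$-derivatives. The bounds on $G$ follow by the product rule.

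For (iii), put $m(\tau,x)=F(\tau,\xi)+xe^{-\xi}$ with $\xi=J(\tau,x)$. The partial derivative of the right side in $\xi$ vanishes at this point, so
\[
m_x=e^{-\xi},\qquad m_{xx}=-e^{-\xi}/H_\xi,\qquad m_\tau=\half G=-\half m_x^2/m_{xx},\qquad m(0,x)=U(x).
\]
Thus $m(\lambda^2(T-t),x)$ solves \eqref{eq:Merton} for constant $\lambda$. It is also the value function. Indeed, it equals the upper bound $\Vbar$ for $\xi_t=J(\lambda^2(T-t),x)$. The process $X_s=H(\lambda^2(T-s),\xi_s)$ is a wealth process, since $\ud X_s=H_\xi\lambda(\lambda\ud s+\ud W_s)$. It attains the bound, since $X_T=h(\xi_T)$ and $\EE_t[e^{-\xi_T}X_T]=\EE_t[f'(\xi_T)]=xe^{-\xi_t}$.

This proves the first three identities in \eqref{eq:dictionary}. The third says that $D_1=\partial_\xi$ under the change of variable $x=H(\tau,\xi)$, and the last two follow.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

Fix $(t,x,y,z)$, and let $\|\cdot\|_p$ be the $L^p$ norm under $\EE_t$. For $0<\kappa\le2$, we say that an It\^o process $A$ on $[t,T]$ has \emph{size} $\kappa$ if its drift and its integrands against $W$, $W^Y$, $W^Z$ are bounded by $C\kappa$. The Burkholder--Davis--Gundy inequality and the supermartingale property of stochastic exponentials then give
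\begin{equation}\label{eq:size}
\|A_s-A_t\|_p\le C_p\kappa,\qquad \EE_t\big[e^{p|A_s-A_t|}\big]\le C_p,\qquad p\ge1,\quad s\in[t,T].
\end{equation}
For example, $\xi$ has size $1$ and $Z$ has size $\sqrt\delta$.

Both requirements are proved with the same pair of processes,
\[
\bar\tau_s=(T-s)\aves^2(Z_s),\qquad \tau_s=\bar\tau_s-\eps\theta(Y_s,Z_s),
\]
which serve as forecasts of $\int_s^T\lambda_u^2\ud u$. They satisfy $0\le\bar\tau_s<\tau_s\le C$ and $\tau_s-\bar\tau_s\le C\eps$. It\^o's formula and the first equation in \eqref{eq:Poisson} give
\begin{equation}\label{eq:clock}
\ud\tau_s=-\lambda_s^2\ud s+\beta_s\ud s+\ud N_s,
\end{equation}
where, with all coefficients evaluated at $(Y_s,Z_s)$,
\begin{align*}
\beta_s&=\delta(T-s)\MCL_z\big(\aves^2\big)-\eps\delta\MCL_z\theta-\sqrt{\eps\delta}\,\rho_{12}\,ag\,\theta_{yz},\\
\ud N_s&=-\sqrt\eps\,a\theta_y\ud W^Y_s+\sqrt\delta\,g\big(2(T-s)\aves\,\aves'-\eps\theta_z\big)\ud W^Z_s.
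\end{align*}
So $|\beta_s|\le C\eta^2$, and $N$ is a martingale of size $\eta$.

By \eqref{eq:dictionary}, $\xi_t=J(\bar\tau_t,x)$ and $w=G(\bar\tau_t,\xi_t)$. Since $\log G$ is Lipschitz, \eqref{eq:ratios} gives
\begin{equation}\label{eq:weight}
|\partial_\tau^j\partial_\xi^kG(\tau,\xi)|\le Cw\,e^{C|\xi-\xi_t|},\qquad 2j+k\le5,
\end{equation}
for $\xi\in\RR$ and $\tau$ in a fixed interval $[0,C]$ that contains every $\tau_s$. At $\xi=\xi_s$, the right side is $\MCO(w)$ in $L^2$ by \eqref{eq:size}.

\subsection{The duality gap: requirement \ref{r1}}

Write $X=X^\pz$. Its equation is
\begin{equation}\label{eq:X}
\ud X_s=R(s,X_s;\aves(Z_s))\,\lambda_s(\lambda_s\ud s+\ud W_s).
\end{equation}
By Proposition~\ref{prop:Merton}, $0<R\le Cx$ and $|R_x|=|H_{\xi\xi}|/H_\xi\le C$. If we extend $R$ by zero to $x\le0$, the coefficients are Lipschitz in $x$, so there is a unique strong solution. It is $x$ times a stochastic exponential with bounded integrands, and hence positive. By \eqref{eq:deflated}, $e^{-\xi}X$ is a multiple of the stochastic exponential of a Brownian integral with bounded integrand. It is therefore a martingale, and
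\begin{equation}\label{eq:budget}
\EE_t[e^{-\xi_T}X_T]=xe^{-\xi_t}.
\end{equation}

We now express the wealth in the variable $\xi$, by setting
\[
\zeta_s=J(\tau_s,X_s),\qquad \bar\zeta_s=J(\bar\tau_s,X_s).
\]
Then $\bar\zeta_t=\xi_t$ and $X_T=h(\bar\zeta_T)$. Also $|\zeta_s-\bar\zeta_s|\le C\eps$, because $J_\tau$ is bounded.

\begin{lem}\label{lem:tracking}
The process $\zeta-\xi$ has size $\eta$.
\end{lem}

\begin{proof}
Since $J$ is smooth for $\tau>0$, $\zeta$ is an It\^o process. Apply It\^o's formula to $X_s=H(\tau_s,\zeta_s)$, compare with \eqref{eq:X}, and divide by $H_\xi(\tau_s,\zeta_s)$:
\begin{equation}\label{eq:zeta}
\begin{aligned}
q_s\lambda_s(\lambda_s\ud s+\ud W_s)
&=\ud\zeta_s+\frac{H_\tau}{H_\xi}\ud\tau_s+\frac{H_{\xi\xi}}{2H_\xi}\ud[\zeta]_s\\
&\quad+\frac{H_{\tau\xi}}{H_\xi}\ud[\tau,\zeta]_s+\frac{H_{\tau\tau}}{2H_\xi}\ud[\tau]_s.
\end{aligned}
\end{equation}
Square brackets denote quadratic variation and covariation, and $q_s=H_\xi(\bar\tau_s,\bar\zeta_s)/H_\xi(\tau_s,\zeta_s)$. As $\log H_\xi$ is Lipschitz, $|q_s-1|\le C\eps$. All the ratios on the right of \eqref{eq:zeta} are bounded, by \eqref{eq:ratios}.

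Write $\simeq$ for equality up to the differential of a process of size $\eta$. By \eqref{eq:zeta} and \eqref{eq:clock}, the martingale part of $\mathrm d\zeta_s$ is
\[
q_s\lambda_s\ud W_s-\frac{H_\tau}{H_\xi}\ud N_s\simeq\lambda_s\ud W_s.
\]
Hence $\mathrm d[\zeta]_s\simeq\lambda_s^2\ud s$ and $\mathrm d[\tau,\zeta]_s\simeq\mathrm d[\tau]_s\simeq0$. Also $\mathrm d\tau_s\simeq-\lambda_s^2\ud s$. Substituting in \eqref{eq:zeta} and using \eqref{eq:heat},
\[
\lambda_s^2\ud s+\lambda_s\ud W_s\simeq\ud\zeta_s+\frac{\half H_{\xi\xi}-H_\tau}{H_\xi}\lambda_s^2\ud s=\ud\zeta_s+\half\lambda_s^2\ud s.
\]
By \eqref{def:xi}, this says that $\mathrm d\zeta_s\simeq\mathrm d\xi_s$.
\end{proof}

Let $\Delta_s=\bar\zeta_s-\xi_s$. It vanishes at $s=t$ and stays within $C\eps$ of $\zeta_s-\xi_s$. By Lemma~\ref{lem:tracking} and \eqref{eq:size},
\begin{equation}\label{eq:Delta}
\|\Delta_s\|_p\le C_p\eta,\qquad \EE_t\big[e^{p|\Delta_s|}\big]\le C_p.
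\end{equation}
By \eqref{eq:weight}, the process $D_1\vz(s,X_s,Z_s)=G(\bar\tau_s,\xi_s+\Delta_s)$ is then bounded in $L^2$. Since $\pz\sigma\vz_x=\lambda D_1\vz$, the strategy $\pz$ is admissible.

Next, the function $u\mapsto f(\xi)+e^{-\xi}h(\xi+u)-U(h(\xi+u))$ vanishes at $u=0$ and has derivative $(e^u-1)G(0,\xi+u)$. We have $X_T=h(\xi_T+\Delta_T)$, so \eqref{eq:budget} and \eqref{eq:weight} give
\begin{align*}
\Vbar-\EE_t[U(X_T)]
&=\EE_t\big[f(\xi_T)+e^{-\xi_T}X_T-U(X_T)\big]\\
&=\EE_t\int_0^{\Delta_T}(e^u-1)\,G(0,\xi_T+u)\ud u\\
&\le Cw\,\EE_t\Big[\Delta_T^2\,e^{C|\Delta_T|+C|\xi_T-\xi_t|}\Big]\le C\eta^2w.
\end{align*}
The last step is H\"older's inequality with \eqref{eq:size} and \eqref{eq:Delta}. This proves \ref{r1}.

\subsection{Expansion of the dual bound: requirement \ref{r2}}

Both correction terms come from the covariation of $N$ and $\xi$. We have $\mathrm d[N,\xi]_s=\gamma_s\ud s$, where
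\[
\gamma_s=-\sqrt\eps\,\rho_1\lambda a\theta_y+\sqrt\delta\,\rho_2\lambda g\big(2(T-s)\aves\,\aves'-\eps\theta_z\big),\qquad |\gamma_s|\le C\eta.
\]

\begin{lem}\label{lem:average}
We have $\big\|\int_t^T\gamma_s\ud s-\Gamma\big\|_2\le C\eta^2$, where
\[
\Gamma=-\sqrt\eps\,(T-t)\rho_1B(z)+\sqrt\delta\,(T-t)^2\rho_2\widehat\lambda(z)\aves(z)\aves'(z)g(z).
\]
\end{lem}

\begin{proof}
The term of $\gamma_s$ that contains $\theta_z$ is $\MCO(\eta^2)$, and we drop it. The rest is Lipschitz in $Z_s$ with constant $C\eta$, and $\|Z_s-z\|_2\le C\sqrt\delta$. So we may replace $Z_s$ by $z$, at a cost $\MCO(\eta^2)$ in $L^2$. By \eqref{eq:Poisson} and Fubini's theorem, the difference to be estimated then becomes
\[
-\sqrt\eps\,\rho_1A^{(1)}_T+2\sqrt\delta\,\rho_2\,\aves(z)\aves'(z)g(z)\int_t^TA^{(2)}_s\ud s,
\qquad A^{(i)}_s=\int_t^s\MCL_y\theta_i(Y_u,z)\ud u.
\]
By It\^o's formula,
\[
A^{(i)}_s=\eps\big(\theta_i(Y_s,z)-\theta_i(y,z)\big)-\sqrt\eps\int_t^sa(Y_u)\,\partial_y\theta_i(Y_u,z)\ud W^Y_u.
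\]
Hence $\|A^{(i)}_s\|_2\le C\sqrt\eps$, and the claim follows.
\end{proof}

Let $\psi$ be a smooth solution of $\psi_\tau=\half(\psi_{\xi\xi}+\psi_\xi)$ for $\tau>0$. In It\^o's formula for $\psi(\tau_s,\xi_s)$, the terms in $\lambda_s^2\ud s$ cancel, by \eqref{def:xi} and \eqref{eq:clock}. What is left is
\begin{equation}\label{eq:Ito}
\ud\psi(\tau_s,\xi_s)=\psi_\xi\lambda_s\ud W_s+\psi_\tau\ud N_s+\psi_{\tau\xi}\gamma_s\ud s+\psi_\tau\beta_s\ud s+\half\psi_{\tau\tau}\ud[N]_s.
\end{equation}
We use this identity twice.

First take $\psi=F$, for which $\psi_\tau=\half G$. The two stochastic integrals have mean zero, since their integrands grow at most exponentially in $\xi_s$. By \eqref{eq:weight}, the last two terms contribute $\MCO(\eta^2w)$ to the expectation. By the same bound, replacing $\tau_T$ by $\bar\tau_T=0$ and $\tau_t$ by $\bar\tau_t$ costs $\MCO(\eps w)$. Since $F(0,\cdot)=f$ and $F(\bar\tau_t,\xi_t)+xe^{-\xi_t}=\vz(t,x,z)$, we get
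\begin{equation}\label{eq:first}
\Vbar=\vz(t,x,z)+\frac12\EE_t\int_t^TG_\xi(\tau_s,\xi_s)\,\gamma_s\ud s+\MCO(\eta^2w).
\end{equation}

Now take $\psi=G_\xi=2F_{\tau\xi}$. By \eqref{eq:weight}, every term of \eqref{eq:Ito} except the first has an integral that is $\MCO(\eta w)$ in $L^2$. Replacing $\tau_t$ by $\bar\tau_t$ again costs $\MCO(\eps w)$. Therefore
\[
\|G_\xi(\tau_s,\xi_s)-L_s\|_2\le C\eta w,\qquad
L_s=G_\xi(\bar\tau_t,\xi_t)+\int_t^sG_{\xi\xi}(\tau_u,\xi_u)\lambda_u\ud W_u.
\]
The process $L$ is a martingale with $\|L_T\|_2\le Cw$, and $L_t=D_1^2\vz(t,x,z)$ by \eqref{eq:dictionary}. Since $|\gamma_s|\le C\eta$, we may replace $G_\xi(\tau_s,\xi_s)$ by $L_s$ in \eqref{eq:first}. The martingale property, Lemma~\ref{lem:average} and the Cauchy--Schwarz inequality give
\[
\EE_t\int_t^TL_s\gamma_s\ud s=\EE_t\Big[L_T\int_t^T\gamma_s\ud s\Big]=\Gamma L_t+\MCO(\eta^2w).
\]
Thus $\Vbar=\vz+\half\Gamma D_1^2\vz+\MCO(\eta^2w)$. By \eqref{def:v},
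\[
\half\Gamma D_1^2\vz=\sqrt\eps\voz+\sqrt\delta\vzo.
\]
This proves \ref{r2} and completes the proof of Theorem~\ref{thm:main}. \qed

\begin{rem}\label{rem:nonMarkov}
The bound \eqref{eq:duality} needs only that $X^\pi$ be well defined and positive. So Theorem~\ref{thm:main} remains true if the supremum in \eqref{def:V} is taken over all progressively measurable strategies with this property.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have proved the accuracy theorem of \cite{FoHuSi:21} from a subset of its assumptions, by placing the value function between the performance of $\pz$ and one explicit dual bound. The gap between the two is quadratic, so a first-order tracking estimate is enough to control it. The fast and slow corrections appear together as $\half\Gamma D_1^2\vz$, where $\Gamma$ is the averaged covariation of the dual process $\xi$ with the forecast $\tau$ of the remaining squared Sharpe ratio. Like the original proof, ours relies on the boundedness of the Sharpe ratio and of the solutions of the Poisson equations. We have not treated unbounded coefficients.

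\end{document}
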